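# A Converse to the Polynomial Method for Shape Fitting in Dynamic Streams with Repeated Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andoni and Nguyen [SODA 2012] and Chan [SoCG 2016] approximate the width and maintain ε-kernels of a dynamic stream of points in polylogarithmic space by storing power sums. We prove a converse to this *polynomial method* in the same one-pass turnstile model: coordinates have $O(\log U)$ bits, the stream has length $U^{O(1)}$, and a point may be present many times.

Consider fitting a hyperplane under a monotone loss that grows like $t^\alpha$ for small distances $t$ and like $t^\beta$ for large ones. If the loss is within a constant factor of a polynomial, then a constant-factor approximation takes polylogarithmic space. In every other case, and in every sufficiently large constant dimension, even a randomized $U^c$-approximation needs $U^c$ bits, for some $c>0$. In particular, $\ell_z$ fitting is possible in polylogarithmic space in all constant dimensions exactly when $z$ is an integer.

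We also prove polynomial lower bounds for projective clustering with two planes in $\mathbb R^3$, under the sum of any fixed positive power of the distances, and for bicriteria approximation of the width with outliers in $\mathbb R^2$. All our lower bounds use repeated points. For hyperplane fitting and the width with outliers, we show that this is necessary.

**Keywords and phrases** streaming algorithms, lower bounds, polynomial method, projective clustering, outliers, Radon transform

## 1 Introduction

Let $S$ be a multiset of points in a constant dimension $d$. Given a loss function $\psi$, the *hyperplane fitting* problem asks for the infimum of $\sum_{s\in S}\psi(\mathrm{dist}(s,H))$ over hyperplanes $H$. *Projective clustering* asks for the minimum of $\sum_{s\in S}\min_i \mathrm{dist}(s,F_i)^z$ over $k$ flats $F_1,\dots,F_k$ of dimension $j$. The *width with $k$ outliers*, $\mathrm{width}_k(S)$, is the least width of a slab containing all but at most $k$ points. Every copy of a point counts in these definitions.

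Coresets are the standard tool for such problems [1, 2]. Even projective clustering has coresets of polylogarithmic size for points on a grid [7, 22], and for $z=2$ these can be maintained under insertions [8]. We ask which of these problems remain solvable in small space when points can also be deleted.

We use the turnstile model of [4]. The stream consists of $U^{O(1)}$ insertions and deletions of points of the grid $\mathcal G=\{0,\frac1U,\frac2U,\dots,U\}^d$. For scale-invariant problems this is just an integer grid. An update supplies only the coordinates of a point. Several copies of a point may be present, and multiplicities never become negative. An algorithm makes one pass and must answer correctly at the end with probability $2/3$. Our lower bounds allow it free access to random bits.

**The polynomial method.** Andoni and Nguyen [3] approximated the width in this model using the fact that a sum of polynomial losses is determined by a few moments of $S$. Chan [4] combined moments with sampling to maintain ε-kernels, and handled $k$ outliers in $O(k\,\mathrm{polylog}\,U)$ space. Moments also solve projective clustering for $k=1$ and $z=2$, while grids give dynamic coresets for $k$-median and $k$-means, where $j=0$ [10]. Neither tool covers two flats, and the first seems tied to the algebraic form of the loss.

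**Our result.** Say that a nondecreasing $\psi$ has *type* $(\alpha,\beta)$, with $\alpha>0$ and $\beta\ge0$, if $\psi(t)=\Theta(t^\alpha)$ on $[0,1]$ and $\psi(t)=\Theta(t^\beta)$ on $[1,\infty)$. The $\ell_z$ loss has type $(z,z)$, Huber's loss has type $(2,1)$, and Tukey's has type $(2,0)$. Such a loss is within a constant factor of a polynomial exactly when $\alpha$ and $\beta$ are integers with $\alpha\le\beta$.

We show that this condition decides the space complexity (Theorem 12). When it holds, polylogarithmic space gives a constant-factor approximation. When it fails, polynomial space is needed in every sufficiently large constant dimension, even for a polynomial approximation factor. Thus $\ell_1$ and $\ell_2$ are easy, while $\ell_{3/2}$ and Huber's loss, which are convex and lie between them, are hard.

**Projective clustering and outliers.** A simpler form of the argument works in low dimension. It gives a polynomial lower bound for projective clustering for all constants $k\ge2$, $2\le j<d$, and $z>0$ (Theorem 11). It also shows that a polynomial dependence on $k$ is unavoidable for the planar width with $k$ outliers, even if the width and the number of outliers may both be exceeded by a polynomial factor (Theorem 10).

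**Repeated points.** Without repeated points, or without deletions, ε-kernels of random samples give constant-factor solutions in polylogarithmic space, both for losses of every type and for the bicriteria outlier problem (Theorem 13). Allowing repetitions therefore changes the space exponentially. Sketches for robust regression such as [5] are unaffected by our bounds, because they address each row by its own identifier.

**Our method.** We first show that any algorithm behaves like a low-dimensional space of real functions. Reductions from streaming to linear sketching were developed in [20], and Jiang, Liu, and Yu [15] obtained one for polynomial-length streams. We give a short direct proof of the version that we need, using the idea from [13] of conditioning on the states between many random blocks.

The main step concerns a fixed low-dimensional space and a random hyperplane. Roughly, a function in the space that vanishes along the hyperplane to order more than an integer $r$ must vanish there to order $r+1$. The starting point is the classical smoothing property of the Radon transform. Similar estimates on the sphere underlie Lafforgue's strong property (T) [18, 19], and normalizing vectors before applying a spectral bound follows Forster [9]. Smoothing controls only mean squares, which a few exceptional points can dominate. We reach typical points by an extrapolation argument with rational functions.

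**Other lower bounds.** Polynomial lower bounds were recently proved for approximating the diameter in dynamic streams, in general metrics [17] and in high-dimensional Euclidean space [21, 11]. Our bounds hold in constant dimension, where diameter is easy. Kallaugher and Price [16] showed, for other problems, that restricting the entries of a stream can help exponentially. Our results leave open clustering by two lines, covering by two slabs without outliers, and projective clustering without repeated points.

## 2 Masking a Heavy Point

All our lower bounds hide one heavy point among noise points that are cheap to fit.

An *instance* is a random tuple consisting of *noise points* $s_1,\dots,s_M$, a *signal point* $p$, and a set $A$ of *anchors*. The noise points have fixed weights $\omega_1,\dots,\omega_M\ge1$. The signal and the anchors have a fixed weight $B\ge1$. For a real function $f$, put
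$$\|f\|_*=\Big(\sum_l\omega_l^2f(s_l)^2\Big)^{1/2}.$$

▶ **Definition 1.** *An instance is $m$-masked if, for every fixed linear space $W$ of measurable functions with $\dim W\le m$, with probability at least $0.9$,*
$$B\,|f(p)|\le0.1\,\|f\|_*\quad\text{for all }f\in W.\tag{1}$$

Applying a fixed measurable map to all points preserves this property. We may therefore construct instances in a continuous cube, and then scale them, embed them in a higher dimension, and round them to $\mathcal G$.

### 2.1 From Algorithms to Function Spaces

Consider an instance on $\mathcal G$. Let $N=|\mathcal G|$, let $Z\ge\max\{N,M,B,\omega_1,\dots,\omega_M\}$ be a sufficiently large integer, and put $L=\log_2 Z$ and $\mu=Z^{43}$. Identify a multiset with its vector $X$ of multiplicities. For a given outcome of the instance, call $X$

- *light* if $X\le\mu\big(2L\sum_l\omega_le_{s_l}+B\mathbf 1_A+\mathbf 1/Z\big)$ coordinatewise;
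- *heavy* if every point of $A\cup\{p\}$ has multiplicity at least $\mu B$.

▶ **Lemma 2.** *Suppose that the instance is $m$-masked. Consider an algorithm for streams of length at most $Z^{92}$ that, for every outcome, accepts heavy multisets and rejects light ones with probability at least $2/3$. It uses more than $m/100$ bits.*

**Proof.** Suppose that it uses $\sigma\le m/100$ bits. Extend its transitions arbitrarily to illegal or overlong streams.

Let $T=Z^{30}$. Take independent standard Gaussians $g_1,\dots,g_M\in\mathbb R$ and $G_0,\dots,G_T\in\mathbb R^N$. For $\iota\in\{0,1\}$, put
$$Y_\iota=\sum_l\omega_l(L+g_l)e_{s_l}+B\mathbf 1_A+\iota Be_p,\qquad V_\iota=Z^{13}Y_\iota-\sum_{i=1}^TG_i .$$
First insert $T^3$ copies of every grid point. In block $i=1,\dots,T$, add the vector $\lfloor TG_i\rfloor$. In a last block, add
$$\big\lceil T\big(V_\iota+Z^{11}(G_0+L\mathbf 1)+\mathbf 1\big)\big\rceil-T^3\mathbf 1 .$$
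Each block is performed by unit updates, one coordinate at a time.

With probability $1-o(1)$, all Gaussian coordinates have absolute value at most $L$. The stream is then legal, its length is at most $Z^{92}$, and the final vector satisfies $\mu Y_\iota\le X\le\mu(Y_\iota+\mathbf 1/Z)$. So $X$ is light for $\iota=0$ and heavy for $\iota=1$, and the two acceptance probabilities differ by at least $1/3-o(1)$. Fix the algorithm's random bits, with separate coins for each block, so that this remains true.

Let $\tau$ be the sequence of states after blocks $1,\dots,T$. It is independent of the instance. Given $\tau$, the vectors $G_1,\dots,G_T$ are independent, and $G_i$ is a Gaussian conditioned on the event that it produces the $i$-th transition. If this event has probability $\pi_i$, then $\mathbb E\ln(1/\pi_i)\le\sigma\ln2$, since there are at most $2^\sigma$ next states.

Let $\Gamma_i$ be the conditional covariance of $G_i$, let $\Gamma=\sum_i\Gamma_i$, and put $\Phi(C)=\operatorname{tr}C-N-\ln\det C$. The relative entropy of the conditioned $G_i$ with respect to the standard Gaussian is $\ln(1/\pi_i)$. It is at least $\Phi(\Gamma_i)/2$, because Gaussians maximize entropy for a given covariance. By convexity, $\mathbb E\,\Phi(\Gamma/T)\le2\sigma\ln2$.

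Let $W\subset\mathbb R^{\mathcal G}$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue below $T/2$. Each of them contributes at least $\ln2-\frac12$ to $\Phi(\Gamma/T)$, and all contributions are nonnegative. Hence $\mathbb E\dim W\le8\sigma$. Except with probability $0.08+0.1$, we thus have $\dim W\le m$ and (1).

Given $\tau$, the acceptance probability over $G_0$ is $\Psi(V_\iota)$, where $\Psi$ is a $\{0,1\}$-valued function convolved with a Gaussian of standard deviation $Z^{11}$. Its third derivatives along unit vectors are $O(Z^{-33})$. Replace the conditioned vectors $G_i$, one at a time, by independent Gaussians with the same means and covariances. The Taylor terms of order at most two agree in expectation. Averaged over $\tau$, the third central absolute moments of $G_i$ and of its replacement are $O(N^{3/2})$. The acceptance probability therefore changes by $O(TN^{3/2}Z^{-33})=o(1)$.

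After this replacement, and given $\tau$ and the instance, $V_0$ and $V_1$ are Gaussians. Their means differ by $Z^{13}Be_p$, and their common covariance is the form $f\mapsto f^T\Gamma f+Z^{26}\|f\|_*^2$. Take any $f$ on which this form is at most 1, and write $f=f_1+f_2$ with $f_1\in W$ and $f_2\perp W$. Then $|f_2|\le\sqrt{2/T}$ and $\|f_2\|_*\le Z^{3/2}|f_2|$. By (1),
$$Z^{13}B|f(p)|\le Z^{13}\big(0.1\|f\|_*+0.1\|f_2\|_*+B|f_2|\big)\le0.1+o(1).$$
So the Mahalanobis distance between the means is at most $0.1+o(1)$, and the total variation distance is at most half of that. The two acceptance probabilities differ by at most $0.18+0.05+o(1)$, a contradiction. ◀

### 2.2 First Construction via the Radon Transform

Write the points of the unit cube as $(y,x)\in[0,1]^{d-1}\times[0,1]$. Let $\xi$ be the random hyperplane $x=a\cdot y+b$, with $a$ uniform in $[0,\frac1{4d}]^{d-1}$ and $b$ independently uniform in $[\frac14,\frac12]$. The *offset* of $(y,x)$ is $x-a\cdot y-b$. For $t\le1/8$, the *$t$-slab* consists of the points of the cube with offset in $[-t,t]$. Let $\|f\|_t$ be the root mean square of $f$ on the $t$-slab.

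A *slab instance* with parameters $\delta$, $m$, and $B$ has the following parts, drawn independently given $\xi$:

- $200m$ *far* noise points of weight 1, uniform in the cube;
- a constant number of *groups* of noise points, each group having a common weight and being uniform in some $t$-slab;
- the signal $p$, uniform among the points whose offset has absolute value in $[\delta/2,\delta]$;
- the anchors $(y,a\cdot y+b)$ for $y\in\{0,1\}^{d-1}$.

In the rest of this section $\delta\to0$, and all $o(1)$ terms are uniform over the function spaces considered.

▶ **Lemma 3.** *Every hyperplane is at distance at least $\delta/8$ from some point of $A\cup\{p\}$.*

**Proof.** Let $g$ be the signed distance to the hyperplane, with unit gradient $(\nu,\nu_0)$. Suppose that $|g|<\delta/8$ on $A$. Every coordinate of $\nu+\nu_0a$ then has absolute value at most $\delta/4$, so $|\nu|\le1/2$ and $|\nu_0|\ge1/2$. The vertical projection of $p$ to $\xi$ lies in the convex hull of $A$. Hence $|g(p)|\ge\delta/4-\delta/8$. ◀

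Now fix a space $W$ with $\dim W\le m$. A list of points $R$ *covers* a point $s$ if $f(s)^2\le\sum_{q\in R}f(q)^2$ for all $f\in W$. The next lemma is a standard fact about leverage scores (compare [6]).

▶ **Lemma 4.** *If $R$ consists of $M$ independent samples from a distribution, the expected measure of the uncovered points is at most $2m/M$.*

**Proof.** Draw $M+1$ samples $q_0,\dots,q_M$. The scores $\sup_{f\in W}f(q_i)^2/\sum_lf(q_l)^2$ are the diagonal entries of a projection of rank at most $m$. So at most $2m$ of them exceed $1/2$. A point with score at most $1/2$ is covered by the others, and the claim follows by symmetry. ◀

The far points give a normalization of $W$. Let $\bar f$ equal $f$ on the points that they cover, and 0 elsewhere. The restrictions of $W$ to the far points form a Euclidean space, which we embed isometrically in $\mathbb R^m$. Evaluation at a covered point is a linear functional of norm at most 1 on this space. Thus there is a measurable map $w:[0,1]^d\to\mathbb R^m$ with $|w|\le1$ such that each $f\in W$ satisfies
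$$\bar f=u\cdot w\quad\text{for some }u\text{ with }|u|\le\|f\|_* .$$
The map $w$ is independent of $\xi$.

The groups give a further bound. Suppose that a group of weight $\omega$ covers all but a fraction $\rho$ of its $t$-slab, and that $\|f\|_*\le1$. Then $|\bar f|\le1/\omega$ on the covered part. For any decomposition $\bar f=f_1+f_2$ on the slab, it follows that
$$\|\bar f\|_t\le1/\omega+\sqrt\rho\,\sup|f_1|+\|f_2\|_t.\tag{2}$$

▶ **Lemma 5.** *Let $mB^2\theta^2=o(1)$. Suppose that for every $W$, with probability $1-o(1)$, all $f\in W$ with $\|f\|_*\le1$ satisfy $\|\bar f\|_\delta\le\theta$. Then the slab instance is $m$-masked.*

**Proof.** The signal is independent of the far points, and its density in the cube, averaged over $\xi$, is at most 4. By Lemma 4, the far points cover it with probability at least $0.96$. In that case $f(p)=\bar f(p)$ for all $f\in W$.

Now condition on $\xi$ and the noise points, and assume the event in the hypothesis. The density of $p$ is at most twice the uniform density on the $\delta$-slab. Functions with $\|f\|_*=0$ have $\bar f=0$. Summing over an orthonormal basis for $\|\cdot\|_*$ modulo these functions gives
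$$\mathbb E_p\sup_{\|f\|_*\le1}\bar f(p)^2\le2m\theta^2 .$$
Markov's inequality finishes the proof. ◀

To verify the hypothesis we use the independence of $w$ and $\xi$. Fix $w$ and extend it periodically in $x$, with period 1. Let $\Sigma_{a,t}(b)$ be the average of $ww^T$ at $(y,a\cdot y+b+\tau)$ over $y\in[0,1]^{d-1}$ and $\tau\in[-t,t]$. This matrix is continuous and periodic in $b$, and
$$\|u\cdot w\|_t^2=u^T\Sigma_{a,t}(b)\,u .$$

▶ **Lemma 6.** *The $n$-th Fourier coefficient of $\Sigma_{a,t}$ is $\operatorname{sinc}(2\pi nt)R_n(a)$, where $R_n$ does not depend on $t$. There are numbers $v_n\ge0$ with $\sum_n v_n\le1$ such that, for $n\ne0$,*
$$\mathbb E_a\|R_n(a)\|_F^2\le(4d/|n|)^{d-1}v_n .$$

**Proof.** Let $Q_n(y)$ be the $n$-th Fourier coefficient of $x\mapsto ww^T(y,x)$, and let $v_n=\int\|Q_n(y)\|_F^2\,dy$. Parseval's identity gives $\sum_n v_n\le1$. The first claim holds with $R_n(a)=\int Q_n(y)e^{2\pi\mathrm i\,na\cdot y}dy$. By Plancherel's theorem, the integral of $\|R_n(a)\|_F^2$ over $\mathbb R^{d-1}$ is $|n|^{-(d-1)}v_n$. The density of $a$ is at most $(4d)^{d-1}$. ◀

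This already suffices in the plane.

▶ **Theorem 7.** *Let $d=2$, $0<h\le\delta$, $m=\lfloor\delta^{-1/20}\rfloor$, and $B=\delta^{-1/5}$. Take one group, consisting of $\lceil1/\delta\rceil$ points of weight $1/\delta$ in the $h$-slab. For sufficiently small $\delta$, this slab instance is $m$-masked.*

**Proof.** We have $|\operatorname{sinc}(2\pi n\delta)-\operatorname{sinc}(2\pi nh)|^2=O(\min\{1,n^2\delta^2\})=O(|n|\delta)$. Lemma 6 therefore gives
$$\mathbb E_{a,b}\|\Sigma_{a,\delta}(b)-\Sigma_{a,h}(b)\|_F^2=O(\delta).$$
With probability $1-o(1)$, this difference has norm at most $\delta^{0.48}$, and by Lemma 4 the group covers all but a fraction $\sqrt\delta$ of its slab. For $\|f\|_*\le1$, inequality (2) with $f_1=\bar f$ then gives
$$\|\bar f\|_\delta^2\le\|\bar f\|_h^2+\delta^{0.48}\le(\delta+\delta^{1/4})^2+\delta^{0.48}=O(\delta^{0.48}).$$
Since $mB^2\le\delta^{-0.45}$, Lemma 5 applies. ◀

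### 2.3 Second Construction via Extrapolation

For a growing loss the far points are expensive, so we must hide a much heavier signal. The next lemma shows that vanishing to order slightly more than $i$ forces vanishing to order almost $i+1$. The conclusion holds pointwise, up to a negligible error.

▶ **Lemma 8.** *Fix an integer $i\ge0$, a number $\gamma\in(0,1)$, and an integer $J\ge(i+4)/\gamma$. Put $\eta=\gamma/(10(i+1))$ and fix $d\ge5+4J(i+1)/\eta$. Let $1/t$ be a large integer, let $h=t^J$, and let $w:[0,1]^d\to\mathbb R^m$ be measurable, with $|w|\le1$ and $m\le t^{-\eta}$.*

*With probability $1-o(1)$ over $\xi$, every $f=u\cdot w$ with $|u|\le1$ and $\|f\|_h\le h^{i+\gamma}$ can be written on the $t$-slab as $f_1+f_2$, where*
$$\sup|f_1|\le t^{i+1-\gamma}\quad\text{and}\quad\|f_2\|_t\le t^{i+2}.$$

**Proof.** We move $u$ along a smooth path on which the corresponding function stays small on nearby parallel $h$-slabs. We then recover $u$ from this path by extrapolation.

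Put $D=t^{-\eta}$, $\epsilon_0=h^{i+\gamma}$, $\epsilon=\epsilon_0/t^{i+1}$, and $\Sigma=\Sigma_{a,h}$. By Lemma 6,
$$\mathbb E_a\sum_{|n|>D}\|R_n(a)\|_F=O(D^{(3-d)/2}).$$
With probability $1-O(1/D)$, the sum is at most $D^{(5-d)/2}\le\epsilon_0^2$. Fix such an $a$. Truncate the Fourier series of $\Sigma$ at $D$ and add $\epsilon_0^2I$. The result is a real symmetric trigonometric polynomial $\Sigma^+$ that satisfies $\Sigma\preceq\Sigma^+\preceq\Sigma+2\epsilon_0^2I$ everywhere. Define
$$P(b)=\epsilon^2\big(\Sigma^+(b)+\epsilon^2I\big)^{-1}.$$
Diagonalizing $\Sigma^+(b)$ shows that, for all $b$,
$$0\preceq P\preceq I,\qquad P\Sigma P\preceq\epsilon^2I,\qquad(I-P)^2\preceq\Sigma^+/\epsilon^2.\tag{3}$$

We claim that $P$ is smooth near most values of $b$. Each entry $\phi$ of $P$ is a ratio of trigonometric polynomials of degree at most $mD$, and $|\phi|\le1$. Let $K=t^{-\gamma/2}$. Clearing denominators in $(\phi^{(i+1)})^2=K^2$ gives a nontrivial trigonometric equation of degree $O(mD)$. So in one period, the set where $|\phi^{(i+1)}|>K$ consists of $O(mD)$ intervals. Each has length $O(K^{-1/(i+1)})$, because an $(i+1)$-th finite difference of $\phi$ has absolute value at most $2^{i+1}$.

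The probability that $[b-t,b+t]$ meets such an interval for any of the $m^2$ entries is
$$O\big(m^3D\,(K^{-1/(i+1)}+t)\big)=O(t^{-4\eta}\cdot t^{5\eta})=o(1).$$
Assume that it does not. Then $\|P^{(i+1)}\|\le mK$ on $[b-t,b+t]$.

Now let $u$ be as in the statement. Since $u^T\Sigma^+(b)u\le3\epsilon_0^2$, the last part of (3) gives
$$|u-P(b)u|\le\sqrt3\,t^{i+1}.$$
Divide $[-t,t]$ into intervals of length $h$, and hence the $t$-slab into layers. For the layer with offsets in $[\tau,\tau+h]$, take the nodes $\tau_l=\tau+lh/(i+1)$ for $l=0,\dots,i$. Interpolate the vectors $P(b+\tau_l)u$ at these nodes by a polynomial of degree at most $i$, and let $v$ be its value at 0. Lagrange's formula and its remainder give
$$v=\sum_lc_lP(b+\tau_l)u,\qquad|c_l|=O((t/h)^i),\qquad|P(b)u-v|\le mKt^{i+1}.$$

On this layer, set $f_1=(u-v)\cdot w$ and $f_2=v\cdot w$. Then $|f_1|\le(\sqrt3+mK)t^{i+1}\le t^{i+1-\gamma}$.

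For each $l$, the layer occupies half of the $h$-slab centered at offset $\tau_l$. By the middle part of (3), the function $(P(b+\tau_l)u)\cdot w$ has root mean square at most $\sqrt2\,\epsilon$ on the layer. The root mean square of $f_2$ on every layer is therefore
$$O((t/h)^i\epsilon)=O(h^\gamma/t)=O(t^{i+3}).\qquad◀$$

We apply the lemma at a sequence of scales. At each scale, a group of noise points supplies the extra fraction of an order that the next application needs.

▶ **Theorem 9.** *Fix an integer $r\ge0$ and $\kappa\in(0,1]$. Put $\gamma=\kappa/30$, $J=\lceil(r+4)/\gamma\rceil$, and $\eta=\gamma/(10(r+1))$, and fix $d\ge5+4J(r+1)/\eta$. Let $1/\delta$ be a sufficiently large integer. Set $t_{r+1}=\delta$ and $t_i=t_{i+1}^J$ for $0\le i\le r$, and let*
$$m=\lfloor\delta^{-\eta}\rfloor,\qquad B=\delta^{-(r+1-\kappa/2)}.$$
*For each $i=0,\dots,r$, take a group of $\lceil t_i^{-\kappa/4}\rceil$ points of weight $t_i^{-r-\kappa/4}$ in the $t_i$-slab. This slab instance is $m$-masked.*

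**Proof.** By Lemma 4 and Markov's inequality, with probability $1-o(1)$ each group covers all but a fraction $t_i^{\kappa/10}$ of its slab. With probability $1-o(1)$, the conclusion of Lemma 8 also holds for each $i\le r$, with $h=t_i$ and $t=t_{i+1}$. Assume these events, and let $\|f\|_*\le1$.

We show by induction that $\|\bar f\|_{t_i}\le t_i^{i+\gamma}$ for $i\le r$. For $i=0$, inequality (2) with $f_1=\bar f$ gives the bound $t_0^{r+\kappa/4}+t_0^{\kappa/20}\le t_0^{\gamma}$.

For the inductive step we use a sharper form of the covering event. The expected uncovered fraction of the $t_i$-slab is at most $2mt_i^{\kappa/4}=o(t_i^{\kappa/5})$, so we may assume that the fraction is at most $t_i^{\kappa/5}$. If the claim holds for some $i<r$, then Lemma 8 and (2), with $t=t_{i+1}$, give
$$\|\bar f\|_t\le t^{r+\kappa/4}+t^{\kappa/10}\,t^{i+1-\gamma}+t^{i+2}\le t^{i+1+\gamma}.$$

A last application of Lemma 8, with $i=r$, gives $\|\bar f\|_\delta\le\theta:=2\delta^{r+1-\gamma}$. Since $mB^2\theta^2\le4\delta^{\kappa-2\gamma-\eta}=o(1)$, Lemma 5 applies. ◀

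## 3 Applications

In each lower bound we round an instance down to $\mathcal G$, which moves every point by at most $\sqrt d/U$. We then apply Lemma 2 with $Z$ a sufficiently large constant power of $U$. Thus $L=O(\log U)$, and the streams have length $U^{O(1)}$. It remains to compare the optimum on light and heavy multisets. Throughout, $U$ is sufficiently large.

### 3.1 Width with Outliers

Use Theorem 7 with $\delta=U^{-1/4}$ and $h=\delta^2$. After rounding, a slab of width $4h$ around $\xi$ contains the group and the anchors. In a light multiset, at most $k=\lceil\mu(400Lm+1)\rceil$ points lie outside it.

In a heavy multiset, removing fewer than $\mu B$ points leaves a copy of every point of $A\cup\{p\}$. By Lemma 3, and allowing for rounding, the remaining width is at least $\delta/5$. Since $m=\Theta(U^{1/80})$ and $B=U^{1/20}$, we obtain:

▶ **Theorem 10.** *There are $k\le U^{O(1)}$ and $\Delta>0$ for which distinguishing*
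$$\mathrm{width}_k(S)\le\Delta\qquad\text{from}\qquad\mathrm{width}_{U^{0.01}k}(S)\ge U^{0.01}\Delta$$
*requires $U^{0.01}$ bits, for planar dynamic streams of length $U^{O(1)}$ with repeated points.*

### 3.2 Projective Clustering

A second flat, placed close to all the far points, makes them cheap whatever their distance from the first flat.

Use Theorem 7 with $h=\delta^{2+2/z}=U^{-1/2}$. Place its square in the subspace $\mathbb R^{j+1}\subseteq\mathbb R^d$ with coordinates $(y,x,v_1,\dots,v_{j-1})$, at $v=0$. In this subspace define the $j$-flats
$$F_1=\{x=ay+b\},\qquad F_i=\{v_1=(i-1)\delta\}\quad(i=2,\dots,k).$$
Replace the anchors by $kj+1$ points of the unit cube on each $F_i$, chosen so that any $j+1$ of them span a simplex of $j$-volume $\Omega(1)$. Points on a moment curve will do. Definition 1 does not involve the anchors, so the instance remains masked.

**Light multisets.** Use the flats $F_1,\dots,F_k$. After rounding, the group and the anchors are within $2h$ of these flats, and the far points are at distance $\delta$ from $F_2$. The cost divided by $\mu$ is
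$$O\big(L\delta^{-2}h^z+Bh^z+Lm\delta^z+NU^z/Z\big)=O(Lm\delta^z).$$

**Heavy multisets.** Suppose that some $k$ flats of dimension $j$ together pass within $\epsilon$ of every point of $A\cup\{p\}$, before rounding. For each $i$, one of them is within $\epsilon$ of $j+1$ anchors of $F_i$. Taking affine combinations, it is within $O(\epsilon)$ of every point of $F_i\cap[0,1]^d$.

Among the $k+1$ objects $F_1,\dots,F_k,\{p\}$, two are served in this way by the same flat $F$. One of the two is some $F_i$, and the other contains a point of the unit cube at distance at least $\delta/4$ from $F_i$. So $F$ is within $O(\epsilon)$ of every point of a $(j+1)$-simplex of diameter $O(1)$ and volume $\Omega(\delta)$.

This simplex contains a $(j+1)$-ball of radius $\Omega(\delta)$, and some diameter of that ball is orthogonal to $F$. Hence $\epsilon=\Omega(\delta)$. Rounding changes distances by $o(\delta)$, so every solution costs $\Omega(\mu B\delta^z)$.

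Both $m$ and the ratio $B/(Lm)$ are $U^{\Omega(1)}$, which proves:

▶ **Theorem 11.** *For any constants $k\ge2$, $2\le j<d$, and $z>0$, there is $c>0$ such that approximating the projective clustering cost within a factor $U^c$ requires $U^c$ bits, for dynamic streams of length $U^{O(1)}$ with repeated points.*

### 3.3 Hyperplane Fitting

Let $\psi$ have type $(\alpha,\beta)$.

**Upper bound.** Let $\mathcal H$ consist of the hyperplanes with integer coefficients bounded by a sufficiently large constant power of $U$. For every type, $\mathcal H$ contains a constant-factor approximation. If $S$ lies on a hyperplane, this follows from Cramer's rule. Otherwise $S$ contains a simplex of width at least $U^{-O(1)}$, so the optimum is at least $U^{-O(1)}$. We can then round a nearly optimal hyperplane and use $\psi(t+\epsilon)=O(\psi(t)+\psi(\epsilon))$.

Suppose that $\alpha\le\beta$ are integers, so that $\psi(t)=\Theta(t^\alpha+t^\beta)$. Indyk's linear sketch [14] estimates the $\ell_1$ norm of a vector, of polynomial length and with polynomially bounded integer entries, within a constant factor. It uses polylogarithmic space for any inverse-polynomial failure probability.

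For each monomial $q$ of degree at most $\beta$, maintain this sketch of $(X_s\,q(s))_{s\in\mathcal G}$, after clearing denominators and with the same randomness for all $q$. For an affine function $g$ defining a hyperplane of $\mathcal H$, linearity gives the sketches of $(X_sg(s)^\alpha)_s$ and $(X_sg(s)^\beta)_s$. After normalization, their $\ell_1$ norms give the cost of the hyperplane up to a constant factor. A union bound over $\mathcal H$ completes the algorithm.

**Lower bound.** In every other case, one of the following rows applies. We take the instance of Theorem 9 with the given $r$ and $\kappa$, and scale it by $\lambda$.

| case | $r$ | $\kappa$ | $\lambda$ |
|---|---|---|---|
| $\alpha$ is not an integer | $\lfloor\alpha\rfloor$ | $\min\{\alpha-r,\ r+1-\alpha\}$ | $1$ |
| $\beta$ is not an integer | $\lfloor\beta\rfloor$ | $\min\{\beta-r,\ r+1-\beta\}$ | $1/t_0$ |
| $\alpha>\beta$ are integers | $\beta$ | $1$ | $1/\delta$ |

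Let $1/\delta$ be the largest integer for which $t_0\ge U^{-1/2}$. The scaled cube fits in the grid, and rounding moves points by less than $\lambda t_0$. Put $\psi_0=\psi(\lambda\delta/10)$. In all three cases, for $i\le r$,
$$\psi(2\lambda t_i)=O\big((t_i/\delta)^{r+\kappa}\big)\,\psi_0,\qquad\psi(2\lambda)=O\big(\delta^{-(r+1-\kappa)}\big)\,\psi_0 .$$

For a heavy multiset, Lemma 3 shows that every hyperplane costs at least $\mu B\psi_0$. For a light multiset, use the scaled hyperplane $\xi$. In units of $\mu\psi_0$,

- the far points cost $O(Lm\,\delta^{-(r+1-\kappa)})=O(Lm\delta^{\kappa/2}B)$;
- group $i$ costs $O(L\,t_i^{\kappa/2}\delta^{-r-\kappa})=O(L)$, since $t_i\le\delta^J$;
- the anchors cost $O(B(t_0/\delta)^{r+\kappa})=O(\delta B)$;
- the term $\mathbf 1/Z$ costs $O(1)$, by the choice of $Z$.

As $B\ge\delta^{-\kappa/2}$, the total is $O(Lm\delta^{\kappa/2}B)$. Both $m$ and the ratio $\delta^{-\kappa/2}/(Lm)$ are $U^{\Omega(1)}$.

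▶ **Theorem 12.** *Let $\psi$ have type $(\alpha,\beta)$, and consider hyperplane fitting in dynamic streams of length $U^{O(1)}$ with repeated points.*

- *If $\alpha$ and $\beta$ are integers with $\alpha\le\beta$, then in every constant dimension there is a constant-factor approximation using $O(\mathrm{polylog}\,U)$ bits.*
- *Otherwise, for every sufficiently large constant $d$ there is $c>0$ such that any $U^c$-approximation requires $U^c$ bits.*

### 3.4 ... without Repeated Points

Finally, suppose that the stream never holds two copies of a point. For each $i=0,\dots,O(\log U)$, sample the points at rate $2^{-i}$ by pairwise independent hashing. Maintain a $\frac14$-kernel of each sample, that is, a subset that retains at least $3/4$ of its width in every direction. By [4, Theorem 6], this takes polylogarithmic space for any inverse-polynomial failure probability. In an insertion-only stream we can instead sample each copy independently and use the streaming kernels of [1].

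Fix $H\in\mathcal H$. Let $D_1\ge D_2\ge\cdots$ be the distances of the points to $H$, padded with zeros. By Chebyshev's inequality and a union bound, with probability at least $3/4$ the largest distance in sample $i$ lies between $D_{2^{i+3}}$ and $D_{\lceil2^{i-3}\rceil}$. The kernel retains at least half of this largest distance.

Let $\Delta_i(H)$ be the median of the kernel's largest distance over $O(\log U)$ independent repetitions. With high probability, for all $i$ and all $H\in\mathcal H$,
$$\tfrac12D_{2^{i+3}}\le\Delta_i(H)\le D_{\lceil2^{i-3}\rceil},\qquad\Delta_0(H)\ge\tfrac12D_1 .$$
Since $\psi(2t)=O(\psi(t))$, the sum $\sum_i2^i\psi(\Delta_i(H))$ is within a constant factor of the cost of $H$. We return its minimum over $\mathcal H$.

For $k\ge1$ outliers, choose $i$ with $k<2^{i-3}\le2k$ and return $2\min_{H\in\mathcal H}\Delta_i(H)$. Here we use that every set of grid points has a thinnest enclosing slab whose middle hyperplane lies in $\mathcal H$. This use of geometrically decreasing sampling rates is standard (compare [12]).

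▶ **Theorem 13.** *Consider streams of length $U^{O(1)}$ in constant dimension that have no repeated points or no deletions. Then $O(\mathrm{polylog}\,U)$ bits suffice to compute*

- *a constant-factor approximation for hyperplane fitting, for any fixed loss of any type;*
- *a number between $\frac12\mathrm{width}_{128k}(S)$ and $\mathrm{width}_k(S)$, for any $k\ge1$.*
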